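# Interval Cover Subject to a Matroid Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of covering $T$ timeslots with a subset of $n$ given intervals that is independent in a matroid. Since feasibility is NP-hard, we ask how far the matroid constraint must be relaxed. If an independent cover exists, how many independent sets does an efficient algorithm need in order to build a cover?

We determine the answer up to a factor $O((\log\log N)^2)$, where $N=n+T$. Unless NP has quasi-polynomial time algorithms, $\Omega(\log N/(\log\log N)^3)$ sets are necessary, even for laminar intervals and a partition matroid with unit capacities. Unless P = NP, no constant number suffices. Conversely, for every matroid we find in polynomial time a cover that is a union of $O(\log T/\log\log T)$ independent sets and costs at most 15 times as much as the cheapest independent cover. This number of sets matches the integrality gap of the natural LP up to a constant factor. The lower bounds extend to covering by halfplanes, unit squares or unit disks.

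**Keywords and phrases** Approximation Algorithms, Hardness of Approximation, Matroid Constraints, Interval Covering, LP Rounding

## 1 Introduction

In the Interval Cover problem, the input is a collection $U$ of $n$ intervals over the timeslots $\{1,\dots,T\}$, where $T\ge 2$. Each interval $I$ has a cost $c(I)\ge 0$, and different intervals may have the same span. A *cover* is a set $S\subseteq U$ such that every timeslot lies in some interval of $S$. A cheapest cover can be found by dynamic programming.

We consider this problem together with a matroid $\mathcal M$ on $U$, given by an independence oracle. We call it the ICM problem. An instance is *feasible* if some cover is independent in $\mathcal M$.

For example, suppose that a service must be staffed at all times. Each contractor offers several shifts and can be hired for only one of them. If we color each shift by its contractor, the independent sets are those that use every color at most once. We call this a *colored* instance.

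Chakaravarthy, Choudhury, Natarajan and Roy [5] asked which covering problems remain approximable under a matroid constraint. They gave a PTAS for knapsack cover and argued that it is exceptional. Their main evidence was ICM, for which they proved that feasibility is NP-hard. For knapsack cover with several matroids they got around the same obstacle by a bicriteria approximation. Their work leaves open whether ICM also has a good bicriteria approximation.

Define the *violation* of a set $S$ as the least number of independent sets whose union is $S$. In a colored instance, this is the largest number of intervals of one color in $S$. The reduction in [5] does not exclude an algorithm with violation 2, and we know of no earlier result that does. A greedy algorithm that ignores the geometry achieves violation $O(\log T)$. Our main result is that the geometry helps very little.

▶ **Theorem 1.** *The following hold for colored instances of* ICM *in which any two intervals are nested or disjoint. Let $N=n+T$.*

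*(a) For every fixed power of two $k\ge2$, it is NP-hard to distinguish feasible instances from instances in which every cover has violation at least $k$. This holds even if every timeslot lies in $O(k\log^2 k)$ intervals.*

*(b) There is a constant $\gamma>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(m^{O((\log\log m)^2)})$, no polynomial-time algorithm finds a cover of violation at most $\gamma\log N/(\log\log N)^3$ on all sufficiently large feasible instances.*

Theorem 1 puts no restriction on the cost. Our second result comes within a factor $O((\log\log N)^2)$ of this bound for every matroid, and it also controls the cost. Let $d$ be the least integer with $d^d\ge T$, so that $d=\Theta(\log T/\log\log T)$.

▶ **Theorem 2.** *There is a deterministic polynomial-time algorithm with the following guarantee. Given an* ICM *instance and an integer $\rho\ge1$ such that some cover has violation at most $\rho$, it outputs a cover of violation at most $(15\rho+22)d$. The output costs at most 15 times as much as the cheapest cover of violation at most $\rho$.*

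## 2 Our Contribution & Techniques

Two features of the problem make a strong lower bound difficult.

- An interval acts in only one place. In the usual reductions to set cover [15], one set represents a label in many unrelated constraints.
- Colors can link distant intervals by making them mutually exclusive, as in [5]. A solution of violation 2 simply takes both.

We overcome these difficulties in two steps. First, we replace the choice of a label by a tree in which every node *excludes* some labels. An honest solution blocks the nodes that exclude its own label. A solution of violation less than $k$ cannot block all $k$ children of any node. It therefore leaves open a path that ends in a short list of labels. Using Label Cover, we obtain pairs of leaves, called conflicts. An honest solution never leaves both leaves of a conflict open, while a dishonest solution always does so for some conflict.

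Second, we amplify this gap of one against two by recursion. We attach a new copy of the construction below each of the two leaves of a conflict, and we give the two copies *the same colors*. An honest solution needs only one of these copies. A dishonest solution must divide one budget among all of them, so the *union* of its choices is still small. A single new conflict is then open in all copies at once. Each round doubles the gap at the price of naming one conflict, and $\log k$ rounds suffice.

The algorithm arranges the timeslots in a tree of depth $d$ that is adapted to an LP solution. It distributes the timeslots among local problems, each of which can be solved with $O(d)$ intervals. This increases the fractional load on the matroid by a factor $O(d)$, but increases the cost only by a constant factor. We then round all local problems together, with an *additive* loss of $O(d)$ in the violation.

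## 3 Other Results

Section 8 proves three further statements.

- For $\rho=1$, the natural LP can be feasible although every cover has violation at least $d$. Thus Theorem 2 is optimal relative to this LP, up to a constant factor.
- The lower bounds of Theorem 1 hold, under the same assumptions, for covering points in the plane by halfplanes, axis-parallel unit squares or unit disks. Without the matroid, these problems have constant-factor approximations [7].
- If every timeslot lies in at most $\Delta$ intervals, violation $\Delta$ is achievable on feasible instances. For large fixed $\Delta$, violation $\Omega(\Delta/\log^2\Delta)$ is necessary unless P = NP.

## 4 Related Work

Knapsack cover subject to one matroid is now well understood. Doron-Arad, Kulik and Shachnai [9] ruled out an FPTAS, and Doron-Arad, Shachnai and Shmerler [10] gave an efficient PTAS.

The $O(\log T)$ bound mentioned above is folklore. If an independent cover exists, the greedy algorithm of Fisher, Nemhauser and Wolsey [12] finds an independent set covering half of the remaining timeslots, and one repeats this step.

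Banik et al. [3] study geometric covering with color and matroid conflicts from the parameterized viewpoint. Inamdar and Varadarajan [13] prove logarithmic hardness for a different colored interval problem. There the *points* are colored, and each color has a coverage requirement.

A well-studied special case of ICM is Resource Minimization for Fire Containment on trees. One must block every root-to-leaf path while choosing as few vertices as possible from any one level. This is the laminar colored case in which the colors are the levels. Chalermsook and Chuzhoy [6] gave an $O(\log^* n)$-approximation, and Adjiashvili, Baggio and Zenklusen [1] gave a constant-factor approximation. Under the assumptions of Theorem 1, these guarantees do not extend to arbitrary colors.

Our proofs borrow several ideas. Decoding short lists of labels is standard [15]. Attaching recursive subinstances to incompatible choices is inspired by the hardness proof of Chuzhoy and Naor [8] for machine minimization, an interval *packing* problem. Our rounding lemma adapts the iterative refinement method of Linhares, Olver, Swamy and Zenklusen [14], with a counting argument in the style of Beck and Fiala [4].

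### 4.1 Organization

Section 5 states the tools that we use. Section 6 proves Theorem 1, and Section 7 proves Theorem 2. Section 8 proves the results of Section 3, and Section 9 lists open problems.

## 5 Preliminaries

**Notation:** Logarithms are to base 2. For a vector $x$ and a set $A$, we write $x(A)=\sum_{e\in A}x_e$ and call it the *$x$-mass* of $A$.

**Matroids:** We write $r$ for the rank function of $\mathcal M$. The restriction of a matroid $\mathcal N$ to $A$ is $\mathcal N|A$, and its contraction by $A$ is $\mathcal N/A$. The union of an independent set of $\mathcal N|A$ and an independent set of $\mathcal N/A$ is independent in $\mathcal N$.

By Edmonds' theorem [11], for an integer $\beta\ge1$, a set $S$ has violation at most $\beta$ iff $|A|\le\beta\, r(A)$ for all $A\subseteq S$. Constraints of the form $x(A)\le\beta\, r(A)$ can be separated by submodular minimization. Hence optimal vertices of the LPs below, and their tight sets, can be found in polynomial time [17].

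**Label Cover:** An instance consists of a bipartite graph $(V,F)$, a label set $\Sigma$, and a relation $R_{uv}\subseteq\Sigma\times\Sigma$ for each edge $uv\in F$. A labeling $\sigma:V\to\Sigma$ satisfies $uv$ if $(\sigma(u),\sigma(v))\in R_{uv}$. The PCP theorem and parallel repetition give the following.

▶ **Theorem 3** ([2, 16]). *Given a 3SAT formula $\varphi$ of size $m$ and an integer $\ell\ge1$, one can construct in time $m^{O(\ell)}$ a Label Cover instance with $|\Sigma|\le 2^{O(\ell)}$ and the following properties. If $\varphi$ is satisfiable, some labeling satisfies every edge. Otherwise, every labeling satisfies less than a $2^{-\ell}$ fraction of the edges.*

## 6 ICM with Partition Matroids

Fix $k=2^h$ with $h\ge 1$, and apply Theorem 3 with $\ell=2h$. By adding labels that occur in no relation, we may assume that $|\Sigma|\ge k$.

### 6.1 Selection trees and conflicts

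The *selection tree* is a rooted tree in which every node has a nonempty *list* of labels. The root has the list $\Sigma$. A node whose list has fewer than $k$ labels is a leaf.

Consider a node with list $A$, where $|A|\ge k$. Partition $A$ into parts $A_1,\dots,A_k$ whose sizes differ by at most one. The node has $k$ children. The $j$th child has the list $A\setminus A_j$, and we say that this child *excludes* the labels in $A_j$.

Each part has at least $\lfloor |A|/k\rfloor\ge |A|/(2k)$ labels. Hence a list at depth $i$ has at most $|\Sigma|e^{-i/(2k)}$ labels. The height $H$ of the tree therefore satisfies
$$H\le 2k\ln|\Sigma|=O(kh),$$
and the tree has at most $k^{H+1}=2^{O(kh^2)}$ nodes.

Let $\Phi$ be the forest with one copy of the selection tree for each $u\in V$. A *conflict* is a pair $q=(q^0,q^1)$ of leaves such that, for some edge $uv\in F$:

- $q^0$ is in the tree of $u$, and $q^1$ is in the tree of $v$;
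- the product of their lists is disjoint from $R_{uv}$.

Let $Q$ be the set of conflicts. A set $X$ of non-root nodes *exposes* a leaf if $X$ contains neither that leaf nor any of its ancestors.

▶ **Lemma 4.**

*(i) If $\varphi$ is satisfiable, there is a set $X^*$ of non-root nodes that contains at most one child of each node and exposes at most one leaf of each conflict.*

*(ii) If $\varphi$ is unsatisfiable, every set $X$ of non-root nodes that contains fewer than $k$ children of each node exposes both leaves of some conflict.*

**Proof.** (i) Let $\sigma$ satisfy every edge. In the tree of each $u$, put into $X^*$ the nodes that exclude $\sigma(u)$. Siblings exclude disjoint sets of labels, so $X^*$ contains at most one child of each node. Every exposed leaf in the tree of $u$ has $\sigma(u)$ in its list. Since $(\sigma(u),\sigma(v))\in R_{uv}$ for every edge, two exposed leaves never form a conflict.

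(ii) In the tree of $u$, start at the root and repeatedly move to a child outside $X$. This ends at an exposed leaf. Its list $L(u)$ is nonempty and has fewer than $k$ labels.

Suppose that no two of these leaves form a conflict. Then $L(u)\times L(v)$ meets $R_{uv}$ for every edge $uv$. Choose each label $\sigma(u)$ uniformly and independently from $L(u)$. Every edge is satisfied with probability at least $k^{-2}=2^{-\ell}$, which contradicts Theorem 3. ◀

If $Q$ is empty, then $\varphi$ is satisfiable by (ii), and the reduction outputs a trivial feasible instance. We assume from now on that $Q\neq\emptyset$.

### 6.2 The instance

**Timeslots:** Consider the alphabet $\Gamma=Q\times\{0,1\}$. The letter $(q,b)$ *points to* the leaf $q^b$. Order the letters by the left-to-right position in $\Phi$ of the leaves they point to, breaking ties arbitrarily. The timeslots are the words of $\Gamma^h$ in lexicographic order.

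For a word $z\in\Gamma^i$, let $\bar z\in Q^i$ be the sequence obtained by erasing the bits.

**Intervals and colors:** There are two kinds of intervals.

1. Let $0\le i<h$, let $z\in\Gamma^i$, and let $w$ be a non-root node of $\Phi$. The interval $I(z,w)$ consists of the timeslots that begin with $z$ and whose next letter points to a leaf in the subtree of $w$. Its color is $(\bar z,\mathrm{parent}(w))$.
2. For each timeslot $z\in\Gamma^h$, there is a *terminal* interval $\{z\}$ of color $\bar z$.

Empty intervals are discarded. The important point is that colors do not depend on the bits.

Each $I(z,w)$ is contiguous by the choice of the order. Two intervals whose words have the same length are nested or disjoint, because $\Phi$ is a forest. If $z'$ is longer than $z$, then $z'$ fixes all letters that determine membership in $I(z,w)$. So $I(z',w')$ is contained in $I(z,w)$ or is disjoint from it. Thus the family is laminar. Every timeslot lies in at most $hH+1=O(kh^2)$ intervals.

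▶ **Lemma 5.** *If $\varphi$ is satisfiable, some cover uses every color at most once.*

**Proof.** Take $X^*$ from Lemma 4(i). Call a word *live* if all its letters point to leaves exposed by $X^*$. The empty word is live. Each conflict has at most one exposed leaf, so for every $\omega\in Q^i$ there is at most one live word $z$ with $\bar z=\omega$.

Select $I(z,w)$ whenever $z$ is live and $w\in X^*$. Also select the terminal interval of every live timeslot.

For a color $(\omega,v)$, there is at most one live word with $\bar z=\omega$, and at most one child of $v$ lies in $X^*$. So this color is used at most once. A terminal color is also used at most once.

A live timeslot is covered by its terminal interval. For any other timeslot, let $z$ be its longest live prefix. The next letter points to a leaf in the subtree of some $w\in X^*$. The selected interval $I(z,w)$ covers this timeslot. ◀

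▶ **Lemma 6.** *If $\varphi$ is unsatisfiable, every cover uses some color at least $k$ times.*

**Proof.** Suppose that a cover $S$ uses every color fewer than $k$ times. We choose conflicts $q_1,\dots,q_h$ in turn. Given $\omega=(q_1,\dots,q_i)$ with $i<h$, define
$$X_i=\{\,w:\ I(z,w)\in S\text{ for some } z\in\Gamma^i\text{ with }\bar z=\omega\,\}.$$
The intervals that contribute children of a node $v$ to $X_i$ all have the color $(\omega,v)$. So $X_i$ contains fewer than $k$ children of each node. By Lemma 4(ii), $X_i$ exposes both leaves of some conflict. We take this conflict as $q_{i+1}$.

Now consider the $2^h=k$ timeslots
$$(q_1,b_1)(q_2,b_2)\cdots(q_h,b_h),\qquad b_1,\dots,b_h\in\{0,1\}.$$
Suppose that one of them lies in an interval $I(z,w)\in S$, where $z$ has length $i$. Then $w\in X_i$, and the subtree of $w$ contains a leaf of $q_{i+1}$. This is impossible, since $X_i$ exposes both leaves of $q_{i+1}$.

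Hence $S$ contains the terminal intervals of all $k$ timeslots. They all have the color $(q_1,\dots,q_h)$, a contradiction. ◀

**Proof (of Theorem 1).** Both $\log|\Phi|$ and $\log|\Gamma|$ are $O(h\log m+kh^2)$. There are $|\Gamma|^h$ timeslots and at most $(h|\Phi|+1)|\Gamma|^h$ intervals. So the size $N$ and the construction time are both at most
$$2^{O(h^2\log m+kh^3)}.\tag{1}$$
For fixed $k$ this is polynomial in $m$, and Lemmas 5 and 6 prove part (a).

For part (b), let $m$ be large, and let $k$ be the largest power of two that is at most $\log m/\log\log m$. By (1), there is a constant $C\ge1$ such that
$$\log N\le\Lambda:=C\log m\,(\log\log m)^2 .$$
Instances of bounded size can be solved directly, so we may assume that $N$ is large. The function $t/(\log t)^3$ is increasing for large $t$. Therefore
$$\frac{\log N}{(\log\log N)^3}\le\frac{\Lambda}{(\log\Lambda)^3}\le\frac{C\log m}{\log\log m}\le 2Ck .$$

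Take $\gamma<1/(2C)$, and suppose that an algorithm as in part (b) exists. Run it up to its polynomial time bound and check its output. If $\varphi$ is satisfiable, it returns a cover of violation less than $k$. Otherwise, no such cover exists. This decides 3SAT in time $m^{O((\log\log m)^2)}$. ◀

## 7 ICM with Arbitrary Matroids

We use the natural relaxation:
$$
\begin{array}{lll}
\mathrm{LP}_\rho: & \min\ \sum_I c(I)\,x_I &\\[2pt]
& \sum_{I\ni p}x_I\ge 1 & \text{for every timeslot } p,\\[2pt]
& x(A)\le\rho\, r(A) & \text{for every } A\subseteq U,\\[2pt]
& x\ge0 .&
\end{array}
$$
Every cover of violation at most $\rho$ is feasible for this LP. Let $x$ be an optimal solution, and write $c(x)$ for its cost. Figure 1 outlines the algorithm.

> 1. Solve $\mathrm{LP}_\rho$ and scale the solution by $5d$.
> 2. Build a tree of blocks of depth $d$, assigning each interval to at most three blocks.
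> 3. Extract $d$ fractional layers in each internal block.
> 4. Choose at most one layer per block, using the cheapest of $d$ thresholds.
> 5. Decompose the chosen layers into small integral covers and round them together.

**Figure 1** The rounding algorithm.

### 7.1 The tree of blocks

Let $\lambda=5d$ and $X=\lambda x$. We build a tree whose nodes are *blocks* of consecutive timeslots. The root is $\{1,\dots,T\}$, and the children of a block partition it. A block at depth $i$ will have at most $d^{d-i}$ timeslots. Blocks at depth less than $d$ are *internal*, even if they have only one child. Blocks at depth $d$ are singletons.

Each internal block $B$ receives a set $U_B$ of intervals, of three disjoint kinds.

- $I$ is *inner* for $B$ if it is contained in $B$ but in no internal child of $B$.
- $I$ is a *left* interval of $B$ if it is inner for the parent of $B$, and $I\cap B$ is a nonempty proper prefix of $B$.
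- $I$ is a *right* interval of $B$ if it is inner for the parent of $B$, and $I\cap B$ is a nonempty proper suffix of $B$.

We construct the tree from the top down, so the left and right intervals of $B$ are known before its children are chosen. For $p\in B$, let $f_B(p)$ and $g_B(p)$ be the $X$-masses of the left and right intervals of $B$ that contain $p$. The function $f_B$ is non-increasing and $g_B$ is non-decreasing.

Suppose that $B$ has depth $i<d$. First cut it into at most $d$ runs, each of length at most $d^{d-i-1}$. Then cut between consecutive timeslots wherever $\min(\lambda,\lfloor f_B\rfloor)$ or $\min(\lambda,\lfloor g_B\rfloor)$ changes. The resulting runs are the children of $B$. There are at most $d+2\lambda=11d$ of them.

Every interval is inner for exactly one block. It is a left or right interval only of children of that block that contain one of its endpoints. So it belongs to at most three sets $U_B$.

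For a block $C$ with parent $B$, let $\mu(C)$ be the $X$-mass of the intervals in $U_B$ that contain all of $C$.

▶ **Lemma 7.** *For every root-to-leaf path $B_0,\dots,B_d=\{p\}$, we have $\sum_{i=1}^d\mu(B_i)\ge3d$.*

**Proof.** Let $a_i$ be the $X$-mass of the inner intervals of $B_i$ that contain $B_{i+1}$. An interval containing $p$ is inner for some $B_i$. If it does not contain $B_{i+1}$, then $B_{i+1}$ is internal and the interval is a left or right interval of $B_{i+1}$. The covering constraint at $p$ thus gives
$$\sum_{i=0}^{d-1}\bigl(a_i+f_{B_i}(p)+g_{B_i}(p)\bigr)\ge\lambda .$$

A left interval of $B_i$ that contains the last timeslot of $B_{i+1}$ contains all of $B_{i+1}$. The same holds for a right interval and the first timeslot. By the choice of the cuts,
$$\mu(B_{i+1})\ge a_i+\min(\lambda,\lfloor f_{B_i}(p)\rfloor)+\min(\lambda,\lfloor g_{B_i}(p)\rfloor).$$
If one of these minima equals $\lambda$, the lemma is immediate. Otherwise the floors lose at most $2d$ in total, and $\lambda-2d=3d$. ◀

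### 7.2 Choosing local problems

Say that a nonnegative vector $y$ on $U_B$ *serves* a child $C$ of $B$ if the intervals containing $C$ have $y$-mass at least 1.

▶ **Lemma 8.** *In polynomial time, we can choose for each internal block $B$ a set $D_B$ of its children and a vector $y_B\ge0$ on $U_B$ such that:*

*(i) $y_B$ serves every member of $D_B$;*

*(ii) every timeslot lies in a member of some $D_B$;*

*(iii) $\sum_B y_B\le15d\,x$ and $\sum_B c(y_B)\le15\,c(x)$.*

**Proof.** Fix $B$, and start with the restriction of $X$ to $U_B$ as the residual vector. For $j=1,\dots,d$, let $D_B^j$ be the set of children served by the current residual. Take a copy of the residual and decrease its coordinates one at a time, as far as possible while serving all of $D_B^j$. Call the result the *layer* $y_B^j$, and subtract it from the residual.

We claim that the intervals containing any child $C$ have $y_B^j$-mass at most 2. Call a member of $D_B^j$ *tight* if the intervals containing it have mass exactly 1. Every interval in the support of the layer contains a tight child. If it also contains $C$, then it contains the nearest tight child at or to the left of $C$, or the nearest one at or to the right of $C$. This proves the claim.

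The sets $D_B^j$ shrink as $j$ grows. Let $\nu(C)$ be the number of them that contain $C$. By the claim, either $\nu(C)=d$ or $\mu(C)-2\nu(C)<1$. With Lemma 7, this shows that every root-to-leaf path satisfies
$$\sum_{i=1}^d\nu(B_i)\ge d.\tag{2}$$

Let $o(B)$ be the sum of $\nu$ over the non-root blocks on the path from the root to $B$, including $B$. For a threshold $\theta\in\{1,\dots,d\}$, set
$$D_B=D_B^{\,\theta-o(B)},\qquad y_B=y_B^{\,\theta-o(B)}\qquad\text{if } o(B)<\theta .$$
Otherwise set $D_B=\emptyset$ and $y_B=0$. Property (i) holds by construction.

For (ii), consider the path to a timeslot. By (2), there is an index $i$ with $o(B_i)<\theta\le o(B_{i+1})$. Then $\theta-o(B_i)\le\nu(B_{i+1})$, so $B_{i+1}\in D_{B_i}$.

For (iii), the sum of all layers of all blocks is at most $3X=15d\,x$. This gives the first inequality for every $\theta$. Each layer is used for at most one of the $d$ thresholds, so the cheapest threshold has cost at most $15\,c(x)$. ◀

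### 7.3 Rounding small bundles

▶ **Lemma 9.** *Let $s,\beta$ be positive integers. Suppose that each of several players has an explicitly given probability distribution over* bundles, *which are subsets of $U$ of size at most $s$. Let $\ell_e$ be the expected number of players whose bundle contains $e$. Suppose that $\ell(A)\le\beta\, r(A)$ for all $A\subseteq U$.*

*Then in polynomial time we can choose one bundle per player so that their union has cost at most $c(\ell)$ and violation at most $\beta+2s$.*

**Proof.** Replace each occurrence of an element in a bundle by its own parallel copy. The bundles become disjoint, and the hypothesis still holds. An independent set of copies corresponds to an independent set of $\mathcal M$.

Introduce a variable $z$ for each bundle, initially equal to its probability. Each element inherits the value of its bundle. We maintain a collection of matroids whose ground sets partition the elements, with the following invariant: a union of independent sets, one from each matroid, is independent in the original matroid. Each matroid is *open* or *closed*. Initially there is one open matroid.

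Consider the LP that minimizes the total cost of the bundles subject to these constraints:

- the variables of each player are nonnegative and sum to 1;
- frozen variables keep their values (initially none is frozen);
- $z(A)\le\beta\, r_{\mathcal N}(A)$ for each open matroid $\mathcal N$ and each subset $A$ of its ground set.

Compute an optimal vertex $z$ and freeze its integral variables. If all variables are integral, stop. Otherwise apply one of the following steps and repeat.

*Refine.* If an open matroid $\mathcal N$ has a nonempty proper tight set $A$, replace it by the open matroids $\mathcal N|A$ and $\mathcal N/A$. The invariant is preserved. The current $z$ stays feasible, because for $A'$ disjoint from $A$,
$$z(A')=z(A\cup A')-z(A)\le\beta\bigl(r_{\mathcal N}(A\cup A')-r_{\mathcal N}(A)\bigr).$$

*Close.* If an open matroid has at most $2s$ fractional elements, close it.

Suppose that neither step applies and that $t>0$ variables are fractional. A player with a fractional variable has at least two, so at most $t/2$ player constraints involve these variables. There are at most $st$ fractional elements, and every open matroid has more than $2s$ of them. So there are fewer than $t/2$ open matroids, each with at most one nonempty tight set. Altogether fewer than $t$ tight constraints involve the fractional variables. This is impossible at a vertex.

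The number of steps is at most twice the number of elements, and the LP value never increases. It remains to bound the violation.

In a matroid that is open at the end, the chosen elements split into $\beta$ independent sets by Edmonds' theorem. In a closed matroid, the same holds for the elements that had value 1 when it was closed. At most $2s$ further elements are chosen there. Each had positive value at that time, so it is not a loop and forms an independent set by itself.

Thus the chosen elements of every matroid split into $\beta+2s$ independent sets. By the invariant, we can combine these splittings index by index. ◀

**Proof (of Theorem 2).** Apply Lemma 8 and regard each internal block $B$ as a player. Consider the polyhedron of nonnegative vectors on $U_B$ that serve all members of $D_B$. An interval contains a consecutive range of these members, so the constraint matrix is totally unimodular. The vertices of the polyhedron are therefore incidence vectors of minimal sets serving $D_B$. Each such set has at most $|D_B|\le11d$ intervals.

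The vector $y_B$ dominates a convex combination of these vertices, and one with polynomial support can be computed in polynomial time. We use it as the distribution of player $B$. By Lemma 8(iii), the hypothesis of Lemma 9 holds with $s=11d$ and $\beta=15d\rho$, and $c(\ell)\le15\,c(x)$.

By Lemma 8(ii), the union of the chosen bundles is a cover. Its cost is at most $15\,c(x)$, and its violation is at most $(15\rho+22)d$. ◀

## 8 Consequences

▶ **Proposition 10.** *For each $d\ge2$, there is a colored instance with $T=d^d$ for which $\mathrm{LP}_1$ is feasible and every cover has violation at least $d$.*

**Proof.** Take the complete $d$-ary tree of depth $d$, with its leaves as timeslots. Each non-root node gives the interval of leaves below it, colored by its parent. Setting every variable to $1/d$ is feasible. If a set omits a child of every internal node, then following omitted children from the root leads to an uncovered leaf. ◀

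▶ **Corollary 11.** *Under the same complexity assumptions, the lower bounds of Theorem 1 hold for covering points in the plane by colored halfplanes, by colored axis-parallel unit squares, or by colored unit disks.*

**Proof.** In each case we place the timeslots so that every range $\{a,\dots,b\}$ is cut out by one object.

- For halfplanes, place $p$ at $(p,p^2)$ and use $\{(x,y): y-(a+b)x+ab\le0\}$.
- For squares, place $p$ at $(p/T,-p/T)$ and use the unit square with lower left corner $(a/T,-b/T)$.
- For disks, place $p$ at $(p/T,0)$ and use the center $((a+b)/(2T),\eta)$. Choose $\eta$ so that $\sqrt{1-\eta^2}$ lies between $(b-a)/(2T)$ and $(b-a+1)/(2T)$. The admissible positive values form an interval of length at least $1/(8T^2)$, so $O(\log T)$ bits suffice. ◀

Finally, suppose that the instance is feasible and every timeslot lies in at most $\Delta$ intervals. For a solution $x$ of $\mathrm{LP}_1$, the set $\{I:x_I\ge1/\Delta\}$ is a cover. Its violation is at most $\Delta$ by Edmonds' theorem. Theorem 1(a), applied with $k=\Theta(\Delta/\log^2\Delta)$, gives the lower bound stated in Section 3.

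## 9 Discussion & Open Problems

For knapsack cover, a matroid constraint can be met exactly at almost no extra cost [5]. For interval cover, unless NP has quasi-polynomial time algorithms, it must be violated by a nearly logarithmic factor, whatever the cost.

Our bounds do not match: they differ by a factor of order $(\log\log N)^2$. By Proposition 10, a better algorithm would need more than the natural LP. In the reduction, the three factors of $\log k$ in the term $kh^3$ of (1) come from the degree of the selection tree, the size of the label set, and the number of doubling rounds. Can any of them be removed?

Can the cost factor 15 in Theorem 2 be reduced to $1+\epsilon$ while keeping the violation $O_\epsilon(\rho d)$? And which colorings of a tree, besides the coloring by levels in [1], allow constant violation?
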